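\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\Seg}{\textsc{Segment}}
\newcommand{\Sq}{\textsc{Square}}

\begin{document}
\begin{frontmatter}

\title{Generative Modeling of Planar Random Fields via Interleaved Hierarchical Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hierarchical tensor sketching was designed to learn spatial random fields such as the two-dimensional Ising model. For that model on $d$ sites, every tree tensor-network needs rank $e^{\Omega(\sqrt d)}$. We prove that polynomial rank suffices once the blocks of consecutive levels are offset, which turns the tree into a stochastic MERA. An optimization-free sketching algorithm learns such a network to total variation error $\epsilon$ with $\mathrm{poly}(d/\epsilon)$ samples and operations. It applies to every nearest-neighbor field with bounded interactions in which a dyadic line segment shares only logarithmic information with the rest of the grid at its own scale. We verify this condition for the Ising model and the three- and four-state Potts models, uniformly over all temperatures, including the critical one.
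\end{abstract}

\begin{keyword}
Generative Modeling, Hierarchical Tensor Sketching, MERA, Critical Ising Model
\end{keyword}
\end{frontmatter}

\section{Introduction}

Given independent samples from a distribution $p^*$ on $d$ variables, generative modeling asks for a compact model $\tilde p\approx p^*$ from which new samples can be drawn. Tensor-networks suit this task because they allow direct sampling and exact computation of marginals.

Peng, Chen, Stoudenmire and Khoo \cite{PCSK} proposed to cluster the variables along a binary tree and to compute the cores by sketching, with no optimization. Their target was spatial random fields, and their main two-dimensional example was the Ising model on a torus. Their error bound assumes that $p^*$ has low rank on the tree. In two dimensions this assumption fails, since a balanced cut is crossed by order $\sqrt d$ interactions. The question behind their work therefore remains. Does a planar field admit a hierarchical generative network of polynomial size, and can the network be learned efficiently? The critical temperature is the decisive case, because correlations are then present at every scale.

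We answer both questions affirmatively. Each level of our network generates the field on a grid of lines, conditionally on a coarser grid, and then forgets the coarser grid. Consecutive grids cross only at isolated points. As a result, the exponentially many configurations of a line segment can be replaced by a random list of polynomial length.

\subsection{Prior work}

The first line of work concerns tree networks. Sketching estimators exist for tensor trains \cite{Hur}, general trees \cite{Tang} and hierarchical formats \cite{PCSK}, and \cite{TCY} fits nonnegative hierarchical cores. All of these formats face the area-law obstruction familiar from quantum lattice models \cite{TEV,Barthel}.

The second line concerns overlapping blocks, as in Vidal's multiscale entanglement renormalization ansatz (MERA) \cite{Vidal}. B\'eny \cite{Beny} proposed its stochastic version as a generative model, without an approximation or learning guarantee. Our network is of this type, and we do not claim the architecture as new. Renormalization circuits for the classical Ising weights are studied in \cite{SMX}. Rigorous multiscale guarantees are known for correlation functions of free fermions \cite{Haegeman} and for Gaussian fields \cite{Guth}. For non-Gaussian fields near criticality, multiscale generators have substantial numerical support \cite{Marchand,Singha,Bandini}. The critical Ising model can also be sampled efficiently by Pfaffians or Markov chains \cite{Wilson,LS}, but those methods do not produce a hierarchical network. To our knowledge, no polynomial bound on the rank of a stochastic MERA for its full distribution was known, even as an existence statement.

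Our proof uses several established ideas. Unbiased random truncation of bonds comes from tensor-network Monte Carlo \cite{Ferris,Huggins}, and merging and resampling along a tree from divide-and-conquer sequential Monte Carlo \cite{Lindsten}. The control of list sizes by information is the soft-covering principle \cite{Wyner,HV}. The analysis of Potts models rests on the random-cluster estimates of \cite{DST,DRT} and on a standard boundary coupling \cite{Alexander,DST}.

\subsection{Contributions}
\begin{enumerate}
\item Under one information bound, we give a polynomial-time algorithm that learns a hierarchical network of polynomial rank for a planar Markov field (Theorem~\ref{thm:main}). The error is measured in total variation and includes the approximation error. No rank, singular value or mixing time is assumed.
\item We prove the information bound for the $q$-state Potts model at every temperature when $q\le4$, and at every noncritical temperature when $q\ge5$ (Theorem~\ref{thm:potts}).
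\item We show that every tree needs rank $e^{\Omega(\sqrt d)}$ for the same models, even with signed cores and constant error (Theorem~\ref{thm:tree}).
\end{enumerate}

\subsection{Organization}
Sections~\ref{sec:notation} and~\ref{sec:network} fix the notation and the network. Section~\ref{sec:algorithm} describes the algorithm and Section~\ref{sec:analysis} bounds its error. Section~\ref{sec:models} treats Ising and Potts models, and Section~\ref{sec:conclusion} concludes. The supporting lemmas are proved in the appendices.

\subsection{Notations}\label{sec:notation}

The sites form the torus $\bbT=(\bbZ/2^L\bbZ)^2$, with $L\ge2$ and $d=4^L$. Distances are in the maximum norm. A \emph{field} is a distribution
\begin{equation}\label{eq:field}
p(x)\propto\prod_{e=uv}w_e(x_u,x_v),\qquad x\in[q]^{\bbT},
\end{equation}
with positive weights on the nearest-neighbor edges. We write $x_S$ for the restriction of $x$ to $S$, $p(x_S)$ for its probability, and $\langle f,g\rangle=\sum_\xi f(\xi)g(\xi)$.

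For discrete random variables, the \emph{information density} is the random variable
\[
\iota(X;Y\mid Z)=\log\frac{\rP(X,Y\mid Z)}{\rP(X\mid Z)\,\rP(Y\mid Z)} .
\]
Its mean is the conditional mutual information. We omit $Z$ when it is constant. A real random variable $U$ is \emph{$A$-logarithmic} if
\[
\rP\big(U>A\log(d/\zeta)\big)\le\zeta\qquad\text{for all }0<\zeta<1 .
\]

\subsection{Interleaved networks}\label{sec:network}

For $0\le l<L$, the \emph{cells} of layer $l$ are the open squares $c+(-2^l,2^l)^2$ of the continuous torus, with $c\in(2^{l+1}\bbZ)^2$. Layer $L$ has one cell, the whole torus. A cell overlaps at most four cells of the layer above and at most nine of the layer below.

An \emph{interleaved network of rank $r$} has one core for each cell. The core is a conditional probability table. It receives an index in $[r]$ from each overlapping cell above and sends an index in $[r]$ to each overlapping cell below. The core of layer $0$ centered at $c$ outputs the four spins on $c+\{0,1\}^2$.

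There are at most $d/3+1$ cores. A sample thus takes $O(d)$ draws from tables, in $L+1$ parallel rounds. In each coordinate, two adjacent cells together overlap at most two cells above, and these are adjacent. Hence a spin has at most four ancestors in each layer, and any marginal on $k$ sites can be computed exactly in $L(qr)^{O(k)}$ operations.

\section{Density estimation via interleaved tensor-network}\label{sec:algorithm}

We first suppose that both the weights of $p$ and samples from $p$ are available. The weights are estimated in Section~\ref{sec:complexity}.

\subsection{Main idea}

For $0\le l<L$, let $\Gamma_l$ be the set of sites having a coordinate that is an odd multiple of $2^l$. These are the sites on the boundaries of the cells of layer $l$. Put $\Gamma_L=\emptyset$ and $\Gamma_{-1}=\bbT$, and define the kernels
\[
P_l(\eta,y)=p\big(x_{\Gamma_{l-1}}=y\mid x_{\Gamma_l}=\eta\big),\qquad 0\le l\le L .
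\]
The kernel $P_l$ maps the marginal of $p$ on $\Gamma_l$ to its marginal on $\Gamma_{l-1}$. Therefore
\begin{equation}\label{eq:chain}
p=P_LP_{L-1}\cdots P_0 .
\end{equation}
By the Markov property each $P_l$ acts independently in the cells of layer $l$. So \eqref{eq:chain} is an exact interleaved network, but its rank is exponential.

We will replace $P_l$ by a kernel $\hat P_l$ that outputs only polynomially many configurations on each line segment. These two kernels are in general almost mutually singular. However, the output on $\Gamma_{l-1}$ is used only to generate $\Gamma_{l-2}$, so it is enough to have
\[
\hat P_lP_{l-1}\approx P_lP_{l-1}.
\]

To describe the replacement, let $\Sigma_l$ be the set of sites having a coordinate divisible by $2^l$, for $0\le l<L$. Note that $\Gamma_l\subset\Sigma_l$ and $\Gamma_{l+1}\subset\Sigma_l$. We use the following terms.
\begin{itemize}
\item An \emph{$l$-node} is a site with both coordinates divisible by $2^l$.
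\item An \emph{$l$-segment} consists of the $2^l-1$ sites between two consecutive $l$-nodes.
\item An \emph{$l$-square} is a component of $\bbT\setminus\Sigma_l$. It has four $l$-segments as sides.
\end{itemize}
For $l=0$, segments and squares contain no sites and are identified with lattice edges and faces.

Let $W_s$ be the product of the weights of the $2^l$ edges along an $l$-segment $s$. For an $l$-square $Q$, let $Z_Q$ be the sum over $x_Q$ of the product of the weights of all edges touching $Q$. It is a function of the spins on the sides of $Q$, and $Z_Q=1$ when $l=0$. Then
\begin{equation}\label{eq:skeleton}
p(x_{\Sigma_l})\propto\prod_{l\text{-segments }s}W_s\prod_{l\text{-squares }Q}Z_Q .
\end{equation}
For $l\ge1$, an $l$-square consists of its center $c$, four $(l-1)$-segments $t_i$ and four $(l-1)$-squares $Q_i$. Thus
\begin{equation}\label{eq:Z}
Z_Q=\sum_{x_c,x_{t_1},\dots,x_{t_4}}\ \prod_{i=1}^4W_{t_i}Z_{Q_i}.
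\end{equation}

\subsection{Choice of sketch function}

Fix an integer $N$. A \emph{sketch} of a segment $s$ is a random function $\nu_s:[q]^s\to[0,\infty)$ with at most $N$ nonzero values. It is inserted as a weight into sums over $x_s$. Two recursive procedures construct the sketches. At level $0$ both return the constant function $1$. \emph{Every call uses fresh samples and fresh randomness}, even if the same segment or square has been treated before.

For $l\ge1$, the procedure $\Sq(Q)$ calls $\nu_{t_i}=\Seg(t_i)$ and $\hat Z_{Q_i}=\Sq(Q_i)$, and returns the function
\begin{equation}\label{eq:Zhat}
\hat Z_Q=\sum_{x_c,x_{t_1},\dots,x_{t_4}}\ \prod_{i=1}^4\nu_{t_i}(x_{t_i})\,W_{t_i}\hat Z_{Q_i}.
\end{equation}
For $l\ge1$, an $l$-segment $s$ consists of two $(l-1)$-segments $s',s''$ and a midpoint. It separates two $l$-squares $Q,Q'$. The procedure $\Seg(s)$ has three steps.
\begin{enumerate}
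\item Call $\Seg$ on $s',s''$ and $\Sq$ on $Q,Q'$. Put $\nu^+(\xi)=\nu_{s'}(\xi_{s'})\nu_{s''}(\xi_{s''})$ for $\xi\in[q]^s$. This function has at most $qN^2$ nonzero values.
\item Take training samples $x^1,\dots,x^N$. Let $f_n(\xi)$ be the value of $W_s\hat Z_Q\hat Z_{Q'}$ with $\xi$ on $s$ and $x^n$ elsewhere. Put
\begin{equation}\label{eq:m}
m(\xi)=\frac1N\sum_{n=1}^N\frac{f_n(\xi)}{\langle\nu^+,f_n\rangle}.
\end{equation}
\item Draw $\xi^1,\dots,\xi^N$ independently from the probability vector $m\nu^+$, and return
\[
\nu_s(\xi)=\frac{\#\{n:\xi^n=\xi\}}{N\,m(\xi)} .
\]
\end{enumerate}
The function $m$ estimates the marginal of $p$ on $s$. The training samples supply the surroundings in which the segment is likely to be found.

All the functions $\hat Z_Q$, $f_n$ and $m$ are strictly positive. Given steps 1 and 2, the mean of $\nu_s$ is $\nu^+$. Write $\bbE$ for expectation over the samples and the randomness of the algorithm. Induction and independence give, at every argument,
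\begin{equation}\label{eq:unbiased}
\bbE\,\nu_s=1,\qquad \bbE\,\hat Z_Q=Z_Q .
\end{equation}

\subsection{Algorithm and complexity}\label{sec:complexity}

\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Estimate the weights from empirical marginals, as described below.
\item For each $l=L,\dots,1$, call $\Sq$ on every $(l-1)$-square and $\Seg$ on every $(l-1)$-segment not contained in $\Gamma_l$.
\item Define $\hat P_l$ as follows. Given $x_{\Gamma_l}$, draw the remaining spins of $\Sigma_{l-1}$ with probability proportional to
\begin{equation}\label{eq:Phat}
\prod_sW_s\ \prod_Q\hat Z_Q\ \prod_{s\not\subset\Gamma_l}\nu_s(x_s),
\end{equation}
where $s$ and $Q$ have level $l-1$. Keep only $x_{\Gamma_{l-1}}$.
\item Return the network $\tilde p=\hat P_L\cdots\hat P_1P_0$.
\end{enumerate}

\emph{Rank.} Given $x_{\Gamma_l}$, the weight \eqref{eq:Phat} factorizes over the cells of layer $l$. The boundary of a cell of layer $l<L$ consists of at most eight $l$-segments and eight $l$-nodes. These segments were sketched in layer $l+1$, so each takes at most $N$ values. Every core sends to each overlapping cell below the part of that cell's boundary lying in its own closure. Hence $\tilde p$ is an interleaved network of rank at most $(qN)^8$.

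\emph{Cost.} A call at level $l$ causes at most $18$ calls at level $l-1$. Since $L=\log_4d$, the total number of calls is polynomial in $d$. To evaluate $\hat Z_Q$ at one boundary configuration, unfold \eqref{eq:Zhat}. Every side of a dyadic subsquare lies in a side of $Q$ or in a sketched segment, so it takes at most $N$ values. Each subsquare therefore needs at most $N^4$ table entries, each a sum of at most $qN^4$ terms. Finally, a core involves a bounded number of segments and nodes. Steps 2--4 thus take $\mathrm{poly}(d,q,N)$ samples and arithmetic operations.

\emph{Weights.} We use the canonical parametrization, as in \cite{AKN}. Let $\alpha_v(a)$ be the factor by which $p^*$ changes when the all-ones configuration is altered to $a$ at $v$. Let $\alpha_{uv}(a,a')$ be the corresponding factor for both ends of an edge. Since $\log p^*$ is a sum of functions of edges,
\[
p^*(x)\propto\prod_v\alpha_v(x_v)\prod_{uv}\frac{\alpha_{uv}(x_u,x_v)}{\alpha_u(x_u)\alpha_v(x_v)} .
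\]
By the Markov property each $\alpha$ is a ratio of two marginal probabilities on at most eight sites. If the weights of $p^*$ lie in $[1,b]$, these probabilities are at least $(qb^4)^{-8}$. We replace them by empirical frequencies, adding one to each count, and absorb the site factors into edges. By Hoeffding's inequality, $\mathrm{poly}(q,b,d,1/\theta,\log(1/\delta))$ samples give a field $p$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:weights}
e^{-\theta}\le p(x)/p^*(x)\le e^{\theta}\qquad\text{for all }x .
\end{equation}

\section{Analysis of estimation error}\label{sec:analysis}

The analysis needs one structural assumption.

\begin{assumption}\label{ass:info}
For $x$ drawn from the field, every $1\le l<L$ and every $l$-segment $s$, the variable $\iota(x_s;x_{\Sigma_l\setminus s})$ is $A$-logarithmic.
\end{assumption}

A segment approaches the rest of $\Sigma_l$ only at its two ends. If each dyadic scale around an end contributes bounded information, the total is logarithmic. The assumption is therefore compatible with power-law correlations and with long-range order.

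\begin{theorem}\label{thm:main}
Let $p^*$ be a field with weights in $[1,b]$ that satisfies Assumption~\ref{ass:info}, and let $0<\epsilon<1$. There is a constant $C=C(A,q)$ with the following property. With parameters chosen from $A,q,b,d,\epsilon$ alone, Algorithm 1 uses at most $(bd/\epsilon)^C$ samples and arithmetic operations, and returns an interleaved network $\tilde p$ of rank at most $(d/\epsilon)^C$ such that
\[
\bbE\,\|\tilde p-p^*\|_1\le\epsilon .
\]
\end{theorem}

\begin{proof}
Condition on step 1, and suppose that \eqref{eq:weights} holds with $\theta\le1/2$. Passing from $p^*$ to $p$ changes the information densities in Assumption~\ref{ass:info} by at most $3\theta$, and probabilities by a factor of at most $2$. So $p$ satisfies the assumption with constant $2A+1$. Let $A'$ be the constant that Lemma~\ref{lem:context} gives for this value, and set
\[
\zeta=\frac{\epsilon}{8d^6},\qquad K=(d/\zeta)^{A'},\qquad N=\lceil(K/\zeta)^2\rceil .
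\]
If steps 2--4 were run on samples from $p$, Lemma~\ref{lem:network} would give $\bbE\|\tilde p-p\|_1\le4d^6\zeta=\epsilon/2$.

Let $N_{\rm tot}$ be the number of samples those steps use. Take $\theta=\epsilon/(16N_{\rm tot})$ and $\delta=\epsilon/8$. Then $\|p-p^*\|_1\le2\theta$. Using samples from $p^*$ instead of $p$ changes the expected error by at most $2\theta N_{\rm tot}$, and failure of \eqref{eq:weights} contributes at most $2\delta$. The total is at most $\epsilon/2+2\theta+2\theta N_{\rm tot}+2\delta\le\epsilon$. The bounds on rank and cost follow from Section~\ref{sec:complexity}.
\end{proof}

\begin{remark}
The bound in \cite{PCSK} contains a factor $c^{\log d}$, where $c$ depends on norms of pseudo-inverses of sketched matrices. A factor of the same form occurs in Lemma~\ref{lem:recursion}, but its base is an absolute constant. The reason is that the sketches are independent, nonnegative and of mean one, so they do not amplify each other's errors in $\ell^1$.
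\end{remark}

\begin{remark}
We do not claim that $\tilde p(x)$ can be evaluated exactly and efficiently at a full configuration. For density values one can use the estimated weights instead. By \eqref{eq:layer} with $l=L$, the normalizing constant of \eqref{eq:Phat} estimates their partition function with small expected relative error.
\end{remark}

\section{Results for two-dimensional Ising and Potts models}\label{sec:models}

The Potts model is the field with $w_e(a,a')=\exp(\beta\mathbf 1\{a=a'\})$. The case $q=2$ is the Ising model. The critical point is $\beta_c=\log(1+\sqrt q)$ \cite{BDC}.

\subsection{Interleaved networks have polynomial rank}

\begin{theorem}\label{thm:potts}
For $q\in\{2,3,4\}$, the Potts model on $\bbT$ satisfies Assumption~\ref{ass:info} with one absolute constant $A$ for all $\beta\ge0$ and all $d$. For $q\ge5$ and $0\le\beta\ne\beta_c$, it satisfies the assumption with $A=A(q,\beta)$.
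\end{theorem}

The proof is in \ref{app:potts}. Flipping the spins of one sublattice turns the antiferromagnetic Ising model into the ferromagnetic one and preserves information densities. The next statement therefore covers both two-dimensional examples of \cite{PCSK}.

\begin{cor}
There is an absolute constant $C$ such that the following holds for the Ising model with any $\beta\in\mathbb R$, and for the three- and four-state Potts models with any $\beta\ge0$. The model is within $\ell^1$ distance $\epsilon$ of an interleaved network of rank at most $(d/\epsilon)^C$. A network with this rank and expected error can be learned with $(e^{|\beta|}d/\epsilon)^C$ samples and operations.
\end{cor}

\subsection{Trees need exponential rank}

We consider tensor-networks on trees of maximum degree three whose leaves are the sites, arranged in any way. This includes tensor trains and the format of \cite{PCSK}. The following is the area-law obstruction in the form needed here.

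\begin{theorem}\label{thm:tree}
Let $p$ be the Potts model with $q\ge2$ and $\beta\ne0$. If a real tree tensor-network $\tilde p$ of rank $r$ satisfies $\|\tilde p-p\|_1\le1/2$, then $r\ge e^{c\sqrt d}/6$, where $c=c(q,\beta)>0$.
\end{theorem}

\begin{proof}
Some edge of the tree splits the sites into two sets of size at least $d/3$. At least $\sqrt d/3$ lattice edges join the two sets. This is clear if every column meets both. Otherwise some column lies in one set. Then every row meeting the other set meets both, and there are at least $\sqrt d/3$ such rows. Choose greedily $k=\Omega(\sqrt d)$ of the joining edges so that endpoints of different chosen edges are neither equal nor adjacent.

Fix the spins $\gamma$ away from these $2k$ endpoints. The slices $p_\gamma$ and $\tilde p_\gamma$ are $q^k\times q^k$ matrices, and $\tilde p_\gamma$ has rank at most $r$. The matrix $p_\gamma/p(\gamma)$ is a tensor product of $k$ probability matrices of the form $f(a)f'(a')e^{\beta\mathbf 1\{a=a'\}}$, with $f,f'>0$. The entrywise square root of each factor has Frobenius norm one and rank at least two. The factors come from a finite list depending on $q$ and $\beta$, so these square roots have spectral norm at most some $\lambda<1$.

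By Auerbach's lemma, the column space of $\tilde p_\gamma$ has a basis of $\ell^1$-unit vectors $u_i$ whose coordinate functionals have norm one. Put $u=\sum_i|u_i|$, and let $v$ list the $\ell^1$ norms of the columns. Then $|\tilde p_\gamma|\le uv^T$ entrywise, $\|u\|_1\le r$ and $\|v\|_1=\|\tilde p_\gamma\|_1$. With entrywise square roots,
\[
\sum\min(p_\gamma,|\tilde p_\gamma|)\le\sqrt u^{\,T}\sqrt{p_\gamma}\,\sqrt v\le\lambda^k\sqrt{r\,p(\gamma)\,\|\tilde p_\gamma\|_1}.
\]
Summing over $\gamma$ and applying Cauchy--Schwarz gives
$1/2\le\sum_x\min(p(x),|\tilde p(x)|)\le\lambda^k\sqrt{3r/2}$. Hence $r\ge\lambda^{-2k}/6$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Offsetting the blocks of a hierarchical network lowers the rank needed for the planar Ising model from $e^{\Omega(\sqrt d)}$ to a polynomial, at every temperature. The cores can still be obtained from samples by sketching alone. Our exponents are large, and we have not tested the algorithm numerically. The first-order transition points $q\ge5$, $\beta=\beta_c$ are not covered. Neither are three-dimensional lattices, where consecutive grids meet along lines instead of points.

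\appendix

\section{Preliminaries of Theorem~\ref{thm:main}}

We write $U\preceq V$ if $U-V$ is $A_1$-logarithmic for a constant $A_1$ depending only on the fixed parameters. By a union bound, a bounded number of such relations can be added or chained. By Markov's inequality, $\rE e^U\le1$ implies $U\preceq0$. In particular, for any probability vector $\pi$,
\begin{equation}\label{eq:reference}
\log\big(\pi(X)/\rP(X)\big)\preceq0 .
\end{equation}

\begin{lemma}\label{lem:calculus}
Let $X,Y,Z$ be discrete random variables.
\begin{enumerate}
\item[(a)] $\iota(X;Y,Z)=\iota(X;Z)+\iota(X;Y\mid Z)$, and each term on the right is $\preceq\iota(X;Y,Z)$. In particular, $\iota(X;Z)\preceq\iota(X;Y)$ if $Z$ is a function of $Y$.
\item[(b)] If $J$ is a random word over $[q]$ whose length satisfies $|J|\preceq0$, then $\iota(J;Y\mid Z)\preceq0$.
\item[(c)] The relations $U\preceq0$ and $\iota(X;Y)\preceq0$ are preserved by a change of law whose density lies between two positive constants.
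\end{enumerate}
\end{lemma}

\begin{proof}
The identity in (a) follows from the definition. Every information density satisfies $\rE e^{-\iota}\le1$, so $0\preceq\iota$, which gives the rest of (a).

For (b), we have $\iota(J;Y\mid Z)\preceq\iota(J;Y,Z)\le-\log\rP(J)$. Now apply \eqref{eq:reference} with $\pi(J)=2^{-|J|-1}q^{-|J|}$.

In (c), probabilities change by bounded factors, so information densities change by bounded amounts.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\bar U$ be the average of $N$ independent copies of an integrable variable $U\ge0$. For every $B\ge0$,
\[
\bbE|\bar U-\bbE U|\le B/\sqrt N+2\,\bbE\big[U\mathbf 1\{U>B\}\big].
\]
\end{lemma}

\begin{proof}
Bound the deviation for $U\mathbf 1\{U\le B\}$ by its standard deviation, and the deviation for the remainder by twice its mean.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Throughout this appendix $p$ satisfies Assumption~\ref{ass:info}, and steps 2--4 use the weights of $p$ and samples from $p$. We first bound what the next layer can reveal about a segment. We then bound the errors of the sketches level by level, and finally combine the layers.

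Let $x\sim p$ be independent of the algorithm. For $0\le j<L$, draw $y_j$ from $P_j(x_{\Gamma_j},\cdot)$ with fresh randomness. The symbols $\rP$ and $\rE$ refer to $x$ and the $y_j$ only, and we put $\|U\|=\bbE\,\rE|U|$. For an $l$-segment $s\subset\Sigma_j$ with $l\le j$, define
\[
C_j(s)=(x_{\Sigma_j\setminus s},\,y_j).
\]

\begin{lemma}\label{lem:context}
There is $A'=A'(A,q)\ge A$ such that $\iota(x_s;C_j(s))$ is $A'$-logarithmic for all $1\le l\le j<L$ and all $l$-segments $s\subset\Sigma_j$.
\end{lemma}

\begin{proof}
Put $X=x_{\Sigma_j\setminus s}$ and $y=y_j$, so that
\[
\iota(x_s;C_j(s))=\iota(x_s;X)+\iota(x_s;y\mid X).
\]
Since $\Sigma_j\subset\Sigma_l$, the first term is $\preceq\iota(x_s;x_{\Sigma_l\setminus s})\preceq0$.

The segment $s$ lies in a $j$-segment $t$. If $t\not\subset\Gamma_j$, then $t$ is disjoint from $\Gamma_j$ and the second term vanishes. Otherwise let $T$ consist of the sites of $\Gamma_{j-1}$ that lie on $t$ or in the at most two cells of layer $j$ bordering $t$. Given $x$, the rest of $y$ is independent of $y_T$, and its law depends only on $X$. Hence
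\[
\iota(x_s;y\mid X)=\iota(x_s;y_T\mid X)\preceq\iota(x_{\Sigma_j};y_T)=\iota(x_{\Gamma_j};y_T).
\]
The last variable has the same law as $\iota(x_{\Gamma_j};x_T)$.

The set $T$ is a union of boundedly many $(j-1)$-nodes and $(j-1)$-segments, and these segments are disjoint from $\Gamma_j$. Expand $\iota(x_{\Gamma_j};x_T)$ over these parts by the chain rule. A node contributes a term $\preceq0$ by Lemma~\ref{lem:calculus}(b). A segment $\tau$ contributes a term $\preceq\iota(x_\tau;x_{\Sigma_{j-1}\setminus\tau})\preceq0$ by Lemma~\ref{lem:calculus}(a) and the assumption.
\end{proof}

Fix $0<\zeta<1$, $K=(d/\zeta)^{A'}$ and $N\ge(K/\zeta)^2$. Let $\rho_Q$ be the ratio $\hat Z_Q/Z_Q$ evaluated at $x$. Define
\[
e_l=\max_{s,j}\big\|\rE[\nu_s(x_s)\mid C_j(s)]-1\big\|,\qquad z_l=\max_Q\|\rho_Q-1\| .
\]
Here $s$ and $Q$ range over level $l$, and $j$ over the levels $j\ge l$ with $s\subset\Sigma_j$. We have $e_0=z_0=0$.

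\begin{lemma}\label{lem:substitute}
Let $l\le j$, let $\mathcal S$ be a set of $l$-segments in $\Sigma_j$, and let $\mathcal Q$ be a set of $j$-squares, all treated by independent calls. Put
\[
R=\prod_{s\in\mathcal S}\nu_s(x_s)\prod_{Q\in\mathcal Q}\rho_Q .
\]
If $D$ is a function of $y_j$ and of the spins of $\Sigma_j$ outside the segments of $\mathcal S$, then
\[
\big\|\rE[R\mid D]-1\big\|\le|\mathcal S|\,e_l+|\mathcal Q|\,z_j .
\]
\end{lemma}

\begin{proof}
List the factors of $R$ as $R_1,R_2,\dots$, with the segments first. Then
\[
R-1=\sum_k(R_k-1)\prod_{i<k}R_i .
\]
The factors are independent nonnegative random functions of $x$, and each has mean one at every $x$ by \eqref{eq:unbiased}. So a term belonging to a square has norm $\|\rho_Q-1\|\le z_j$, and conditioning on $D$ cannot increase it.

For a term belonging to a segment $s$, both $D$ and the earlier factors depend on the field only through $C_j(s)$. We may therefore replace $R_k-1$ by $\rE[R_k\mid C_j(s)]-1$ inside the conditional expectation. Taking absolute values and averaging out the earlier factors leaves at most $e_l$.
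\end{proof}

\begin{lemma}\label{lem:recursion}
For $0\le l<L$ we have $e_l+z_l\le78^l\zeta\le d^4\zeta$.
\end{lemma}

\begin{proof}
Let $l\ge1$.

\emph{Squares.} By \eqref{eq:skeleton}--\eqref{eq:Zhat},
\[
\rho_Q=\rE\Big[\prod_{i=1}^4\nu_{t_i}(x_{t_i})\rho_{Q_i}\ \Big|\ x_{\Sigma_{l-1}\setminus Q}\Big].
\]
Lemma~\ref{lem:substitute} gives
\begin{equation}\label{eq:zrec}
z_l\le4e_{l-1}+4z_{l-1}.
\end{equation}

\emph{The estimated marginal.} Consider a call $\Seg(s)$ at level $l$, and let $\mu$ be the marginal of $p$ on $s$. Define
\[
g_n(\xi)=p\big(x_s=\xi\mid x_{\Sigma_l\setminus s}=x^n_{\Sigma_l\setminus s}\big),\qquad
\hat g_n=g_n\,\frac{\hat Z_Q\hat Z_{Q'}}{Z_QZ_{Q'}},
\]
where the ratio is evaluated with $\xi$ on $s$ and $x^n$ elsewhere. By \eqref{eq:skeleton}, $\hat g_n$ is proportional to $f_n$. Thus $m$ is the average of the functions $\hat g_n/\langle\nu^+,\hat g_n\rangle$.

The objects $\nu^+$, $\hat Z_Q$, $\hat Z_{Q'}$ and $x^1,\dots,x^N$ are independent, and $\bbE\nu^+=1$. Apply Lemma~\ref{lem:average} to $g_n(\xi)$ with $B=K\mu(\xi)$, and sum over $\xi$. The truncated mass is $\rP(\iota(x_s;x_{\Sigma_l\setminus s})>\log K)\le\zeta$, so
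\[
\bbE\Big\langle\nu^+,\Big|\mu-\frac1N\sum_ng_n\Big|\Big\rangle\le K/\sqrt N+2\zeta\le3\zeta .
\]
Next,
\[
\bbE\langle\nu^+,|g_n-\hat g_n|\rangle=\|\rho_Q\rho_{Q'}-1\|\le2z_l .
\]
Finally, Lemma~\ref{lem:substitute} with $\mathcal S=\{s',s''\}$, $\mathcal Q=\{Q,Q'\}$ and $D=x_{\Sigma_l\setminus s}$ gives
\[
\bbE\Big\langle\nu^+,\Big|\hat g_n-\frac{\hat g_n}{\langle\nu^+,\hat g_n\rangle}\Big|\Big\rangle
=\bbE\big|\langle\nu^+,\hat g_n\rangle-1\big|\le2e_{l-1}+2z_l .
\]
Adding the three bounds,
\begin{equation}\label{eq:marginal}
\bbE\langle\nu^+,|\mu-m|\rangle\le3\zeta+2e_{l-1}+4z_l .
\end{equation}

\emph{Resampling.} Fix $j\ge l$ with $s\subset\Sigma_j$. Let $\pi(c)=\rP(C_j(s)=c)$ and $h_c(\xi)=\rP(x_s=\xi,\,C_j(s)=c)$. The quantity in the definition of $e_l$ is $\bbE\sum_c|\langle\nu_s,h_c\rangle-\pi(c)|$. With $\nu^+$ in place of $\nu_s$, it is at most $2e_{l-1}$ by Lemma~\ref{lem:substitute}.

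Condition on steps 1 and 2 of the call. Then $\langle\nu_s,h_c\rangle$ is an average of $N$ independent copies of $h_c(\xi)/m(\xi)$ with $\xi\sim m\nu^+$, and its mean is $\langle\nu^+,h_c\rangle$. Apply Lemma~\ref{lem:average} with $B=2K\pi(c)$. If $h_c/m>B$, then $h_c>K\pi(c)\mu$ or $\mu>2m$. Summing over $c$ and using $\sum_ch_c=\mu$, we obtain
\[
\bbE\sum_c|\langle\nu_s-\nu^+,h_c\rangle|
\le\frac{2K}{\sqrt N}
+2\sum_c\bbE\big\langle\nu^+,h_c\mathbf 1\{h_c>K\pi(c)\mu\}\big\rangle
+2\,\bbE\big\langle\nu^+,\mu\mathbf 1\{\mu>2m\}\big\rangle .
\]
Since $\bbE\nu^+=1$, the middle sum equals $\rP(\iota(x_s;C_j(s))>\log K)$. This is at most $\zeta$ by Lemma~\ref{lem:context}. Also $\mu\mathbf 1\{\mu>2m\}\le2|\mu-m|$. With \eqref{eq:marginal} we get
\[
e_l\le2e_{l-1}+4\zeta+4(3\zeta+2e_{l-1}+4z_l)=10e_{l-1}+16z_l+16\zeta .
\]
Together with \eqref{eq:zrec}, this gives $e_l+z_l\le78(e_{l-1}+z_{l-1})+16\zeta$. Hence $e_l+z_l\le\frac{16}{77}\,78^l\zeta$. The last inequality of the lemma follows from $78<4^4$.
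\end{proof}

\begin{lemma}\label{lem:network}
$\bbE\|\tilde p-p\|_1\le4d^6\zeta$.
\end{lemma}

\begin{proof}
Let $R^{(l)}$ be the product of all the factors $\nu_s(x_s)$ and $\rho_Q$ used in layer $l$. Define the nonnegative kernel
\[
\bar P_l(\eta,y)=\rE\big[R^{(l)}\mathbf 1\{x_{\Gamma_{l-1}}=y\}\mid x_{\Gamma_l}=\eta\big].
\]
By \eqref{eq:skeleton} and \eqref{eq:Phat}, $\hat P_l$ is obtained by normalizing the rows of $\bar P_l$. The kernels $\bar P_l$ are independent, and $\bbE\bar P_l=P_l$.

For a signed kernel $M$ with rows indexed by configurations on $\Gamma_l$, put $|M|_l=\sum_\eta p(\eta)\|M(\eta,\cdot)\|_1$. A layer uses at most $2d$ segments and $d$ squares. Lemmas~\ref{lem:substitute} and~\ref{lem:recursion} at level $l-1$ give
\begin{equation}\label{eq:layer}
\begin{aligned}
\bbE\,|(\bar P_l-P_l)P_{l-1}|_l&=\big\|\rE[R^{(l)}\mid x_{\Gamma_l},y_{l-1}]-1\big\|\le2d^5\zeta,\\
\bbE\,|\bar P_l-\hat P_l|_l&=\big\|\rE[R^{(l)}\mid x_{\Gamma_l}]-1\big\|\le2d^5\zeta .
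\end{aligned}
\end{equation}
Let $\bar p_l=\bar P_L\cdots\bar P_{l+1}$ and $\bar p=\bar p_0P_0$. By \eqref{eq:chain} and telescoping,
\[
\bar p-p=\sum_{l=1}^L\bar p_l(\bar P_l-P_l)P_{l-1}\cdots P_0,\qquad
\bar p-\tilde p=\sum_{l=1}^L\bar p_l(\bar P_l-\hat P_l)\hat P_{l-1}\cdots\hat P_1P_0 .
\]
The vector $\bar p_l$ is nonnegative and independent of layer $l$, and its mean is the marginal of $p$ on $\Gamma_l$. Stochastic kernels do not increase the $\ell^1$ norm. So each of the $2L$ terms has expected $\ell^1$ norm at most $2d^5\zeta$ by \eqref{eq:layer}. Since $L\le d$, the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:potts}}\label{app:potts}

Constants in this appendix are absolute when $q\le4$, and may depend on $q$ and $\beta$ when $q\ge5$. We pass to the random-cluster representation. There we bound the information carried by the edges, and then the number of clusters whose colors carry further information.

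\subsection*{Random-cluster estimates}

The random-cluster measure on sets $\omega$ of open edges is $\phi(\omega)\propto(e^\beta-1)^{|\omega|}q^{k(\omega)}$, where $k(\omega)$ counts clusters. We use its standard properties \cite{Grimmett}: the FKG inequality, the domain Markov property, and monotonicity in $\beta$ and in the boundary condition. Given all other edges, an edge is closed with probability at least $e^{-\beta}$.

Give the sites independent uniform labels $\sigma_v\in[q]$, and color each cluster with the label of its first site in a fixed order. The resulting configuration $x$ has the Potts distribution.

Let $\omega^*$ be the dual configuration. By Euler's formula on the torus,
\[
k(\omega)-k(\omega^*)+|\omega|-d+1\in\{0,1,2\}.
\]
So the law of $\omega^*$ has density in $[q^{-2},q^2]$ with respect to the random-cluster measure on the dual torus at $\beta^*$, where $(e^\beta-1)(e^{\beta^*}-1)=q$; see also \cite{BDC}. If $\beta>\beta_c$, then $\beta^*<\beta_c$.

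For a site $z$ and an integer $n\ge1$, the \emph{annulus} $\mathcal A(z,n)$ is the subgraph induced on the vertices $v$ with $n\le|v-z|\le4n$. Its \emph{hole} is the square $z+[-n,n]^2$. A \emph{crossing cluster} is a cluster of the configuration restricted to the annulus that comes within distance $1/2$ of both boundary squares. These definitions apply to the primal and to the dual lattice. For $\beta\le\beta_c$ in the range of the theorem, on either lattice, the wired measure on an annulus satisfies
\begin{equation}\label{eq:rsw}
\phi^{\rm wired}_{\mathcal A(z,n)}(\text{there is no crossing cluster})\ge c>0 .
\end{equation}
For bounded $n$, this follows by closing all edges. For large $n$ it is a standard consequence of the following two results.
\begin{itemize}
\item Let $q\le4$, $\beta=\beta_c$ and $\alpha>0$. Under the free measure on $[-k,(\alpha+1)k]\times[-k,2k]$, the rectangle $[0,\alpha k]\times[0,k]$ has an open horizontal crossing with probability at least $c(\alpha)>0$ \cite[Theorems 3 and 4]{DST}. By self-duality and FKG, four dual crossings form a circuit in the annulus with probability bounded below. Monotonicity extends this to $\beta\le\beta_c$.
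\item Let $q\ge1$ and $\beta<\beta_c$. Under the wired measure on $[-k,k]^2$, the origin is joined to the boundary with probability at most $e^{-c(q,\beta)k}$ \cite{DRT}. Take a union bound over a circuit of vertices in the middle of the annulus.
\end{itemize}

\subsection*{Three zones around a segment}

Fix an $l$-segment $s$ and put $h=2^l$. Choose coordinates so that its end nodes, which we call the \emph{tips}, are $(0,0)$ and $(h,0)$. For $0\le a\le1$, define the rhombus
\[
\Diamond(a)=\{(u,v):0\le u\le h,\ |v|\le a\min(u,h-u)\}.
\]
Then $s\subset\Diamond(0)$, while $\Sigma_l\setminus s$ meets $\Diamond(1)$ only at the tips. Let $E(a)$ be the set of edges with midpoint in $\Diamond(a)$. An edge and its dual have the same midpoint.

For $a\in\{0,\frac13,\frac23\}$, put $\Omega_a=\Diamond(a+\frac13)\setminus\Diamond(a)$. Consider a point of the curve $\partial\Diamond(a+\frac16)$ at distance $t>0$ from the nearer tip. The square of radius $t/24$ around it lies in $\Omega_a$. For each power of two $t\ge256$, cover the part of the curve at distance between $t$ and $2t$ from the nearer tip by $O(1)$ holes of radius $n=\lfloor t/200\rfloor$, centered at sites nearest to that part. This gives a family $\mathcal F_a$ of $O(\log d)$ annuli. Each meets $O(1)$ others, and each satisfies $z+[-4n-2,4n+2]^2\subset\Omega_a$. On either lattice, the family has the following property.
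\begin{itemize}
\item[$(*)$] A lattice path that comes within distance $1/2$ of both $\Diamond(a)$ and the complement of $\Diamond(a+\frac13)$ either has a vertex within distance $257$ of a tip, or crosses an annulus of $\mathcal F_a$.
\end{itemize}
Indeed, after extending its ends by at most $1/2$, the path must meet $\partial\Diamond(a+\frac16)$. The meeting point is within distance $256$ of a tip or lies in a hole.

Let $M_a$ be the total number of crossing clusters in the annuli of $\mathcal F_a$.

\begin{lemma}\label{lem:fk}
For all $q$ and $\beta$ in Theorem~\ref{thm:potts},
\[
\iota\big(\omega_{E(1/3)};\,\omega_{E(2/3)^c}\big)\preceq0
\qquad\text{and}\qquad
M_a\preceq0\quad\text{for }a\in\{0,\tfrac13,\tfrac23\}.
\]
\end{lemma}

\begin{proof}
First let $\beta\le\beta_c$. The argument in this case applies on either lattice.

\emph{Information in the edges.} Put $V=E(2/3)$ and $\tau=\omega_{V^c}$. A \emph{tip edge} is an edge with an endpoint within distance $257$ of a tip. Let $U$ be $E(1/3)$ without its tip edges. Let $H$ be the event that all tip edges in $V$ are closed and that no annulus of $\mathcal F_{1/3}$ has a crossing cluster. It is an intersection of $O(\log d)$ decreasing events, all depending on edges in $V\setminus U$. By \eqref{eq:rsw}, monotonicity and FKG,
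\begin{equation}\label{eq:H}
\phi(H\mid\omega_U,\tau)\ge d^{-C_1}
\end{equation}
for a constant $C_1$. Call a vertex \emph{outer} if it is incident to an edge of $V^c$. On $H$, property $(*)$ shows that no open edge of $U$ is connected within $V$ to an outer vertex.

Given $\tau$, the law of $\omega_V$ dominates the free measure $\phi^{\rm free}_V$. Couple $\omega_V$ monotonically with $\omega'\sim\phi^{\rm free}_V$, one edge at a time. At each step reveal an edge touching the part of the $\omega$-clusters of the outer vertices found so far. When no such edge is left, all edges of $V$ leaving these clusters are closed in both configurations. The unrevealed edges then have the same free law in both, and we take them equal.

On $H$, each edge of $U$ is either unrevealed or closed in both configurations. Therefore
\[
\phi(\omega_U=\xi,\ H\mid\tau)\le\phi_V^{\rm free}(\omega_U=\xi)\qquad\text{for all }\xi,\tau .
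\]
With \eqref{eq:H}, this gives $\phi(\omega_U\mid\tau)\le d^{C_1}\phi_V^{\rm free}(\omega_U)$. So $\iota(\omega_U;\tau)\preceq0$ by \eqref{eq:reference}. There are $O(1)$ tip edges, and Lemma~\ref{lem:calculus}(a,b) lets us restore them.

\emph{Number of clusters.} Fix an annulus and condition on all edges outside it. Reveal the clusters, within the annulus, of its inner boundary vertices one after another. After any number of complete clusters has been revealed, the remaining edges have a random-cluster law in which only boundary vertices of the annulus can be wired. This law is dominated by the wired measure on the annulus. By \eqref{eq:rsw}, a further crossing cluster exists with conditional probability at most $1-c$. So the annulus has at least $k$ crossing clusters with conditional probability at most $(1-c)^k$.

Split $\mathcal F_a$ into $O(1)$ classes of pairwise disjoint annuli. In each class the total count $M$ is dominated by a sum of $O(\log d)$ independent geometric variables. Hence $\rE e^{c'M}\le d^{C_2}$ for constants $c',C_2>0$. Markov's inequality gives $M\preceq0$, and therefore $M_a\preceq0$.

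\emph{Low temperature.} Now let $\beta>\beta_c$. By duality and Lemma~\ref{lem:calculus}(c), both conclusions hold for $\omega^*$. The first is the same statement for $\omega$, since an edge and its dual determine each other.

For the second, suppose that an annulus has $k\ge2$ crossing clusters of $\omega$. Choose an open crossing path in each. These paths cut the annulus into $k$ sectors. No open path inside a sector joins its two bounding paths, so each sector contains a dual crossing. Dual crossings in different sectors lie in different dual clusters of the annulus. Thus in every annulus the primal count is at most the dual count plus one. There are $O(\log d)$ annuli, so $M_a\preceq0$.
\end{proof}

\subsection*{From edges to spins}

Let $X$ consist of $\omega_{E(1/3)}$ and the labels $\sigma_v$ with $v\in\Diamond(1/3)$. Let $Y$ consist of $\omega_{E(2/3)^c}$ and the labels with $v\notin\Diamond(2/3)$. The two sets of labels are disjoint and independent of $\omega$. Hence $\iota(X;Y)\preceq0$ by Lemma~\ref{lem:fk}.

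Consider the clusters of $\omega_{E(1/3)}$ that meet $s$, counting isolated sites as clusters. If one of them stays at distance more than $1/2$ from the complement of $\Diamond(1/3)$, it is a full cluster of $\omega$, and $X$ determines its color. By $(*)$, each of the others contains a vertex near a tip or a crossing cluster of an annulus of $\mathcal F_0$. So there are at most $M_0+O(1)$ of them. Let $J$ list their colors, in an order determined by $X$. Then $x_s$ is a function of $(X,J)$, and $|J|\preceq0$.

Apply the same reasoning to the clusters of $\omega_{E(2/3)^c}$ that meet $\Sigma_l\setminus s$. Those staying at distance more than $1/2$ from $\Diamond(2/3)$ have colors determined by $Y$. By $(*)$, there are at most $M_{2/3}+O(1)$ others. Thus $x_{\Sigma_l\setminus s}$ is a function of $(Y,J')$ for a word $J'$ with $|J'|\preceq0$.

Lemma~\ref{lem:calculus} now gives
\[
\iota(x_s;x_{\Sigma_l\setminus s})\preceq\iota(X,J;\,Y,J')
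=\iota(X;Y)+\iota(J;Y\mid X)+\iota(J';X,J\mid Y)\preceq0 .
\]
The constants do not depend on $s$, $l$ or $d$, and for $q\le4$ they do not depend on $\beta$. This proves Theorem~\ref{thm:potts}. \qed

\end{document}
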